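# Optimal Private Bootstrap via Correlated Multilevel Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The bootstrap measures the uncertainty of a learned model and is the basis of bagging. The standard way to give it differential privacy (DP) is to publish $B$ replicates with i.i.d. Gaussian noise of variance proportional to $B$, so more replicates mean a more blurred distribution. *How accurately can the bootstrap distribution be released under DP?* We give the minimax answer for statistics of $n$ records with sensitivity $\Delta$, under Gaussian DP. At a fixed privacy level, we show that the standard approach has error $\tilde\Omega(\Delta n^{1/4})$ on Lipschitz averages, for every $B$ and every deconvolution method. We propose to release replicates at many noise levels and to cancel the blur with correlated noise. One release then estimates any Lipschitz average of any one-dimensional projection with error $O(\Delta\log n)$, in every dimension. We prove that no private mechanism can remove the logarithm. The same release recovers the whole distribution of any $k$-dimensional projection with Wasserstein error $O_k(\Delta n^{k/(2k+4)})$, which is also optimal.

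## 1 Introduction

Models trained on personal data are increasingly published under differential privacy (DP) (Dwork et al., 2006). Their users often need more than a point estimate. They need to know how much a prediction would vary if the data were collected again.

Without privacy, the bootstrap (Efron, 1979) supplies this information. The model is refitted on $B$ resampled datasets, and the replicates are used for standard errors, intervals and bagged predictions (Breiman, 1996). They can be computed once and used later for test points that nobody anticipated. Under DP, however, each replicate is another access to the data. The DP bootstrap of Wang et al. (2025) therefore adds noise of variance proportional to $B$ to each replicate and applies deconvolution. This growth is a recognized obstacle to private resampling (Dette & Graw, 2025). To our knowledge, it has remained open how much of the resulting loss is necessary: *What is the best accuracy with which a private release can reproduce the bootstrap?*

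Tuning $B$ does not give the answer. For a statistic of $n$ records with sensitivity $\Delta$, the Monte Carlo error is of order $\Delta\sqrt{n/B}$ and the blur is of order $\Delta\sqrt B$. These balance at $\Delta n^{1/4}$, and we show that deconvolution gains at most a logarithmic factor in the worst case.

The loss comes from giving every replicate the same noise. Many noisy replicates locate the coarse shape of the distribution, and a few precise ones reveal its fine structure. To combine them, we pair each released replicate with a noisier copy of itself. The two share their resample and part of their noise, so their difference measures the effect of the extra blur with small variance. We make the following contributions.

- We prove that equal noise has error $\tilde\Omega(\Delta n^{1/4})$, however it is tuned or decoded (Prop. 5.1).
- We give a mechanism with error $O(\Delta\log n)$ on Lipschitz averages that are specified after the release (Prop. 5.2). We prove a matching lower bound for all mechanisms (Prop. 5.3).
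- We determine the optimal error for the whole distribution, and the optimal noise per replicate as a function of $B$ (Props. 5.4 and 5.5, Cor. 5.6).

## 2 Related Work

Brawner & Honaker (2018) studied noisy bootstrap replicates for standard errors. Wang et al. (2025), the closest work to ours, analyzed the privacy of $B$ such replicates and derived confidence intervals from them. Prop. 5.1 applies to their Gaussian mechanism. Ferrando et al. (2022) resample from a privately fitted parametric model. Chadha et al. (2024) aggregate bootstraps of disjoint subsets, and Dette & Graw (2025) use resamples of size smaller than $n$. The validity of these three methods rests on a model or on asymptotic regularity, whereas our bounds hold for every dataset and every statistic of bounded sensitivity. Sohn & Ročková (2026) train a generator of replicates with noisy gradient updates. We are not aware of an earlier minimax lower bound for releasing a bootstrap distribution.

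Boedihardjo et al. (2024) release empirical measures in Wasserstein distance. There, one record moves a small amount of mass arbitrarily far. Here, one record can move a constant fraction of the mass by a short distance, which leads to different rates.

Our estimator uses the telescoping sum of multilevel Monte Carlo (Heinrich, 2001; Giles, 2008). Adding extra noise to learn its effect goes back to simulation-extrapolation (Cook & Stefanski, 1994), and estimating a sum from terms of unequal precision appears in Andoni et al. (2011). Our lower bounds use the information bound of Bun & Steinke (2016), a Fisher-information form of fingerprinting (Bun et al., 2014; Cai et al., 2023), and strong data processing in the manner of Hadar et al. (2019). Lemma A.3 is an information-theoretic analogue of the convexity argument for diamond graphs (Lee & Naor, 2004).

## 3 Preliminaries

We write $|\cdot|$ for the Euclidean norm, $Z$ for a standard Gaussian vector, and $\nu(f)=\int f\,d\nu$. The Wasserstein distance $W_1(\nu,\nu')$ is the supremum of $\nu(f)-\nu'(f)$ over 1-Lipschitz $f$. Logarithms are natural. Constants $c,C>0$ are absolute, and $c_k,C_k$ depend only on $k$.

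### 3.1 The Bootstrap

Two datasets in $\mathcal X^n$ are neighbors if they differ in one record. A statistic $T:\mathcal X^n\to\mathbb R^d$ has *sensitivity* $\Delta$ if $|T(x)-T(x')|\le\Delta$ for all neighbors. For example, the minimizer of a convex 1-Lipschitz empirical risk with a $\lambda$-strongly convex regularizer has $\Delta=O(1/(\lambda n))$ (Chaudhuri et al., 2011).

A *resample* consists of $n$ independent uniform indices $I_1,\dots,I_n\in[n]$. Its *replicate* is $T^*=T(x_{I_1},\dots,x_{I_n})$. The *bootstrap distribution* $\nu_x$ is the law of $T^*$.

### 3.2 Gaussian Differential Privacy

**Definition 3.1 ($\mu$-GDP; Dong et al., 2022).** A mechanism $\mathcal M$ is $\mu$-GDP if, for all neighbors $x,x'$, testing $\mathcal M(x)$ against $\mathcal M(x')$ is at least as hard, at every significance level, as testing $\mathcal N(0,1)$ against $\mathcal N(\mu,1)$.

Adding $Z$ to a function of sensitivity $\mu$ is $\mu$-GDP. The guarantee is preserved by post-processing and by data-independent mixtures. If $x$ and $x'$ differ in at most $m$ records, it implies

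$$\mathrm{KL}(\mathcal M(x)\,\|\,\mathcal M(x'))\le m^2\mu^2/2. \tag{1}$$

Our lower bounds for general mechanisms use only (1). They therefore also hold for $(\mu^2/2)$-zero-concentrated DP (Bun & Steinke, 2016).

## 4 Settings and Problem Statement

**Settings.** A curator holds $x$ and makes one $\mu$-GDP release. The statistic $T$ is public. Throughout, $n\ge2$ and $n^{-1/2}\le\mu\le1$. Define

$$h_k=\big(n^{k/2}/\mu^2\big)^{1/(k+2)},\qquad q=\lceil10\log n\rceil,\qquad \sigma_j=2^j\cdot 20q\Delta/\mu .$$

Let $J$ be the least $j\ge0$ with $\sigma_j\ge\Delta\sqrt n$. For $k\ge0$, let $j_k$ be the least $j\ge0$ with $\sigma_j\ge\Delta h_k$. Then $j_0=0$, and $j_k\le J$ because $h_k\le\sqrt n$. Level $j\in\{0,\dots,J\}$ receives a share $\pi_j$ of the privacy budget and has $B_j$ replicates:

$$\pi_j=\frac16\Big(\frac1{J+1}+\sum_{k\ge0}\frac{2^{-k}}{(1+|j-j_k|)^2}\Big),\qquad B_j=\Big\lfloor\frac{\pi_j\mu^2\sigma_j^2}{60\Delta^2}\Big\rfloor. \tag{2}$$

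We have $\sum_j\pi_j\le1$. Also $B_j\ge q^2$, by the $k=0$ term and $4^j\ge(1+j)^2$.

> **Algorithm 1 (Multilevel noise).** Input: $x$, $T$, $\Delta$, $\mu$, and an arbitrary public dataset $x^\circ$.
>
> 1. For $0\le j\le J$ and $r\le B_j$, draw an independent resample. Let $N_{j,r,i}$ be the number of times it contains index $i$.
> 2. If $\sum_rN_{j,r,i}^2>60B_j$ for some $j$ and $i$, replace $x$ by $x^\circ$.
> 3. Compute the replicates $T^*_{j,r}$ and release $Y_{j,r}=T^*_{j,r}+\sigma_jZ_{j,r}$.
> 4. For $j<J$, also release $Y'_{j,r}=Y_{j,r}+\sqrt3\,\sigma_jZ'_{j,r}$.
>
> All the vectors $Z_{j,r}$ and $Z'_{j,r}$ are independent.

The algorithm treats $T$ as a black box and evaluates it $O(n\mu^2+\log^2n)$ times.

**Problem Statement.** We seek the smallest achievable value, in the worst case over $T$ and $x$, of three errors.

- The *query error* is $\mathbb E|\hat F(f)-\nu_x(f)|$. Here $f$ is a 1-Lipschitz function unknown to the curator, and $\hat F(f)$ is computed from the release and $f$.
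- The *distribution error* is $\mathbb E\,W_1(\hat\nu_A,A\nu_x)$. Here $A:\mathbb R^d\to\mathbb R^k$ is linear with norm at most 1, $A\nu_x$ is the law of $AT^*$, and $\hat\nu_A$ is computed from the release and $A$.
- The *replicate error* of a release $(Y_1,\dots,Y_B)$ is the infimum of $\frac1B\sum_r\mathbb E|Y_r-T_r^*|$ over couplings with i.i.d. draws $T^*_r\sim\nu_x$.

**Remark.** The target is what an analyst would obtain from unlimited non-private replicates. Whether the bootstrap is statistically consistent for a particular $T$ is a separate question, on which we assume nothing.

## 5 Approach and Theoretical Results

Table 1 collects the rates. The proofs are in App. A.

*Table 1: Errors in units of $\Delta$, for large $n$ and $n^{-1/3}\le\mu\le1$.*

| Target | Equal noise | Algorithm 1 | Any mechanism |
|---|---|---|---|
| Query of width 1 | $\tilde\Omega(n^{1/4}\mu^{-1/2})$ | $O(\mu^{-1}\log n)$ | $\Omega(\mu^{-1}\log n)$ |
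| Distribution, $k=1$ | $\tilde\Omega(n^{1/4}\mu^{-1/2})$ | $O(n^{1/6}\mu^{-2/3})$ | $\Omega(n^{1/6}\mu^{-2/3})$ |
| Distribution, general $k$ | – | $O_k(h_k)$ | $\Omega_k(h_k)$ |

**Choice of $f$.** A 1-Lipschitz $f:\mathbb R^d\to\mathbb R$ has *width* $w\ge1$ if

$$|\mathbb Ef(\theta+\sigma Z)-f(\theta)|\le w\sigma\quad\text{for all }\theta\text{ and }\sigma>0.$$

A prediction $\psi(\langle v,\theta\rangle)$ with $|v|\le1$ and 1-Lipschitz $\psi$ has width 1. A 1-Lipschitz function of $k$ orthonormal coordinates has width $\sqrt k$. The maximum of $p$ absolute unit linear forms, as used for simultaneous confidence bands, has width $\sqrt{2\log 2p}$.

### 5.1 Equal Noise Causes Polynomial Error

The calibration of Wang et al. (2025) uses noise of standard deviation $\Delta\sqrt{(2-2/e)B}/\mu$. The next result covers it for every $B$.

**Proposition 5.1 (Equal Noise).** Let $n$ be sufficiently large and $n\mu^2\ge\log n$. There is a scalar statistic of sensitivity $\Delta$ with the following property. For every $B\ge1$ and $\sigma\ge\Delta\sqrt B/\mu$, every estimator based on $B$ independent copies of $T^*+\sigma Z$ has worst-case query error and distribution error at least

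$$c\,\Delta\Big(\frac{n}{\mu^2\log n}\Big)^{1/4}.$$

If $B$ is small, a shift of the distribution goes unnoticed. If $B$ is large, the noise erases a fine periodic pattern. Our statistic can produce either one.

### 5.2 Correlated Multilevel Noise to Reduce the Error

In Algorithm 1, $Y'_{j,r}$ has noise variance $4\sigma_j^2=\sigma_{j+1}^2$. Ignoring Step 2, it therefore has the law of a replicate at level $j+1$, while remaining close to $Y_{j,r}$. We set

$$\hat F(f)=\frac1{B_J}\sum_{r}f(Y_{J,r})+\sum_{j<J}\frac1{B_j}\sum_r\big[f(Y_{j,r})-f(Y'_{j,r})\big]. \tag{3}$$

The expectations telescope, so only the smallest noise level causes bias. Each difference has size about $\sigma_j$, and we can afford about $\pi_j\mu^2\sigma_j^2/\Delta^2$ of them. The variance of a level is thus governed by its share of the budget, regardless of $\sigma_j$.

**Proposition 5.2 (Multilevel Noise).** Algorithm 1 is $\mu$-GDP. For every dimension $d$, every $T$ of sensitivity $\Delta$, every $x$, and any fixed $f_1,\dots,f_M$ of width $w$,

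$$\mathbb E\max_{i\le M}|\hat F(f_i)-\nu_x(f_i)|\le C\,\frac{w\Delta\log n}{\mu}\sqrt{\log 2M}.$$

For a learner with $\Delta=1/n$ and fixed $\mu$, the error of a bagged prediction falls from $\tilde\Omega(n^{-3/4})$ to $O(n^{-1}\log n)$ in the worst case.

### 5.3 The Logarithm Is Necessary

A curator who knew $f$ could release $\nu_x(f)$ with error $O(\Delta/\mu)$, since this number has sensitivity $\Delta$. Not knowing $f$ costs a full logarithmic factor, even in dimension one.

**Proposition 5.3 (Lower Bound for Queries).** There is a scalar statistic of sensitivity $\Delta$ such that, for every $\mu$-GDP release and every estimator $\hat F$, some dataset $x$ and some 1-Lipschitz $f$ satisfy

$$\mathbb E|\hat F(f)-\nu_x(f)|\ge c\,\frac{\Delta\log(2n\mu^2)}{\mu}.$$

This matches Prop. 5.2 whenever $n\mu^2\ge n^{\Omega(1)}$. The hard query varies at logarithmically many scales, around Cantor sets whose positions the curator does not know. We show that information at different scales is paid for out of one shared budget, while the errors from those scales add up.

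### 5.4 Recovering the Whole Distribution

The map $g\mapsto\hat F(g\circ A)$ is integration against a finitely supported signed measure $\lambda_A=\lambda^+-\lambda^-$ of total mass 1. Transport $\lambda^-$ onto a part of $\lambda^+$ at minimum cost, and let $\hat\nu_A$ be the unused part of $\lambda^+$. This is a linear program, and $\hat\nu_A$ is a probability measure.

**Proposition 5.4 (Distribution Recovery).** For every $d$, $k$, $T$, $x$ and $A$ as in Sec. 4, Algorithm 1 gives

$$\mathbb E\,W_1(\hat\nu_A,A\nu_x)\le C_k\Delta\big(h_k+\mu^{-1}\log n\big).$$

The first term dominates once $n\mu^2\ge\log^6n$. It cannot be improved even if the curator knows $A$.

**Proposition 5.5 (Lower Bound for Replicates and Distributions).** Let $n\ge k+1$ and $B\ge1$. There is a statistic $T:\mathcal X^n\to\mathbb R^k$ of sensitivity $\Delta$ for which every $\mu$-GDP release of $B$ points has worst-case replicate error at least

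$$c_k\Delta\min\{\sqrt B/\mu,\ h_k\}.$$

There is also such a statistic for which every $\mu$-GDP estimate of $\nu_x$ has worst-case distribution error at least $c_k\Delta h_k$.

**Corollary 5.6 (Optimal Noise per Replicate).** Let $d=k\le n-1$, $B\ge\log^2n$ and $n\mu^2\ge\log^6n$. The minimax replicate error is $\Theta_k(\Delta\min\{\sqrt B/\mu,h_k\})$.

Hence the noise must grow like $\sqrt B$ until $B$ reaches the order of $(n\mu^2)^{k/(k+2)}$. Beyond that point it need not grow at all.

## 6 Conclusion, Limitations, and Future Works

We have determined the minimax cost of releasing a bootstrap distribution under Gaussian and zero-concentrated DP. Equal noise loses a polynomial factor. One multilevel release is optimal both for queries of constant width and for projections of every fixed dimension.

Our bounds are worst-case. A statistic known to be nearly Gaussian may be served better by releasing a few moments. We have not optimized constants or run experiments, and logarithmic gaps remain when $n\mu^2=n^{o(1)}$. The sharp rates under pure DP and $(\epsilon,\delta)$-DP are left for future work.

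# Appendix

## A Proofs

All statements scale with $\Delta$. We take $\Delta=1$ in the upper bounds and construct statistics of constant sensitivity in the lower bounds.

We repeatedly use the *two-point bound*. If two laws have KL divergence at most $1/2$, their total variation distance is at most $1/2$. If their targets differ by $\delta$, every estimator then has expected error at least $\delta/4$ under one of them.

### A.1 Proof of Proposition 5.1

Let $H=\lfloor\alpha(n/(\mu^2\log n))^{1/4}\rfloor$ for a small constant $\alpha$. For large $n$ we have $H\ge2$, and $n\mu^2\ge\log n$ gives $n/H^2\ge\alpha^{-2}\log n$.

A record is $(u,a)\in\{0,1\}\times[-1,1]$. Set

$$S=\sum_iu_i,\qquad p(y)=\frac H\pi\sin\frac{\pi y}H,\qquad T=S+\Big(\frac1n\sum_ia_i\Big)p(S).$$

The sensitivity is at most 3. It suffices to bound the query error, since an estimate of the distribution answers every Lipschitz query.

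**Case $B\le n/(10H^2)$.** Take all $a_i=0$, and compare datasets with $\lfloor n/2\rfloor$ and $\lfloor n/2\rfloor+H$ ones. Their bootstrap laws are binomial, with means differing by $H$ and KL divergence at most $5H^2/n$. The two-point bound with $f(y)=y$ gives error $H/4$.

**Case $B>n/(10H^2)$.** Take $\lfloor n/2\rfloor$ ones, and compare $a_i\equiv1$ with $a_i\equiv-1$. The replicates are $T^*_\pm=S^*\pm p(S^*)$. The characteristic function of the binomial $S^*$ satisfies

$$|\phi(\omega)|\le\exp\big(-cn\operatorname{dist}(\omega,2\pi\mathbb Z)^2\big).$$

Let $f(y)=(H/\pi)\cos(\pi y/H)$ and $U=\pi S^*/H$. Then

$$\mathbb Ef(T_-^*)-\mathbb Ef(T_+^*)=\frac{2H}\pi\mathbb E[\sin U\,\sin(\sin U)]\ge\frac H\pi\mathbb E\sin^2U\ge\frac{H}{2\pi}\big(1-|\phi(2\pi/H)|\big)\ge\frac H{4\pi}.$$

It remains to show that the two releases are close. On the integers, $e^{i\omega p(y)}-e^{-i\omega p(y)}$ changes sign under $y\mapsto y+H$. It is therefore a combination of the $H$ characters $e^{i\pi ly/H}$ with $l$ odd and $0<l<2H$, with coefficients of modulus at most 2. For $|\omega|\le\pi/(2H)$, the characteristic functions of $T^*_\pm$ thus differ by at most $2He^{-cn/H^2}$.

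Put $s^2=40H^2\log n$. For small $\alpha$, Fourier inversion shows that the densities of $T^*_\pm+sZ$ differ by at most $Cn^{-40}$. Indeed, the preceding bound handles $|\omega|\le\pi/(2H)$, and the factor $e^{-s^2\omega^2/2}$ handles the other frequencies.

Both laws have fourth moment at most $Cn^4$. Truncating at $\pm n^4$ bounds their total variation distance by $Cn^{-12}$. By Cauchy–Schwarz, a maximal coupling has mean squared distance at most $Cn^{-4}$.

Finally, $\sigma^2\ge B/\mu^2\ge H^2\log n/(10\alpha^4)\ge2s^2$. Add the remaining noise, of variance $\sigma^2-s^2$, to this coupling. By convexity of KL, the two releases have divergence at most

$$\frac{B\cdot Cn^{-4}}{2(\sigma^2-s^2)}\le C\mu^2n^{-4}\le\frac12 .$$

The two-point bound gives error $H/(16\pi)$. ∎

### A.2 Useful Lemmas

**Lemma A.1 (Multiplicities).** For $B\ge q^2$ independent resamples, $\Pr(\max_i\sum_rN_{r,i}^2>60B)\le7Bn^{-9}$.

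*Proof.* For $N\sim\mathrm{Bin}(n,1/n)$, the generating function gives $\mathbb Ee^N\le e^{e-1}<6$ and $\mathbb EN^2e^N\le(e^2+e)e^{e-1}<57$.

Let $y=\min(N,q)^2/q$, so that $y\le N$. From $e^y\le1+ye^y$ we get $\mathbb Ee^y\le e^{57/q}$. Markov's inequality gives

$$\Pr\Big(\sum_r\min(N_{r,i},q)^2>60B\Big)\le e^{-3B/q}\le e^{-q}.$$

Also $\Pr(\max_rN_{r,i}>q)\le6Be^{-q}$. A union bound over $i$ finishes the proof. ∎

**Lemma A.2 (Close Pairs).** Let $(U_r,V_r)_{r\le B}$ be i.i.d. copies of a pair $(U,V)$ of vectors in $\mathbb R^k$. Suppose that $\mathbb E|U-V|^2\le\sigma^2$ and $\mathbb E|U|^6,\mathbb E|V|^6\le R^6$. Then

$$\mathbb E\sup_{g\ 1\text{-Lipschitz}}\Big|\frac1B\sum_r[g(U_r)-g(V_r)]-\mathbb E[g(U)-g(V)]\Big|\le C_k\Big(\frac{\sigma R^k}B\Big)^{1/(k+1)}.$$

*Proof.* We may assume $g(0)=0$. Let $\hat P$ be the empirical measure of the $2B$ points. Put $\hat R^6=\int|u|^6d\hat P$ and $\hat\sigma^2=\frac1B\sum_r|U_r-V_r|^2$.

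On the centered ball of radius $\rho$, these functions have a sup-norm $\delta$-cover of log-size at most $C_k(\rho/\delta)^k$ (Kolmogorov & Tikhomirov, 1959). Split $\mathbb R^k$ into shells with outer radii $2^i\hat R$, $i\ge0$, and cover shell $i$ at precision $4^i\ell$. The log-sizes sum to at most $C_k(\hat R/\ell)^k$. Shell $i$ has $\hat P$-mass at most $64^{1-i}$, so the total $L^2(\hat P)$ error is at most $C\ell$.

The class of differences $g(u)-g(v)$ therefore has empirical $L^2$ entropy $\log\mathcal N(\ell)\le C_k(\hat R/\ell)^k$, and radius at most $\hat\sigma$. The truncated Dudley bound (Srebro et al., 2010) bounds its empirical Rademacher complexity by

$$4a+12\int_a^{\hat\sigma}\sqrt{\log\mathcal N(\ell)/B}\,d\ell\qquad\text{for any }0\le a\le\hat\sigma.$$

Take $a=\min(\hat\sigma,\hat RB^{-1/k})$. Using $\min(1,y)\le y^{2/(k+1)}$, the bound is at most

$$C_k\int_0^{\hat\sigma}\min\Big\{1,\sqrt{(\hat R/\ell)^k/B}\Big\}d\ell\le C_k\big(\hat\sigma\hat R^k/B\big)^{1/(k+1)}.$$

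Symmetrization and Hölder's inequality give the claim. ∎

Let $\mathrm{JS}(P,Q)$ be the mutual information between a fair bit and a sample drawn from $P$ or $Q$ according to that bit. Bounding KL by $\chi^2$ gives

$$\mathrm{JS}(P,Q)\le\frac12\int\frac{(dP-dQ)^2}{dP+dQ}\le\int(\sqrt{dP}-\sqrt{dQ})^2. \tag{4}$$

Call $\xi$ a *digit* if it is the average of two independent uniform signs. Its *parity* $\chi=2\xi^2-1$ is a uniform sign.

**Lemma A.3 (Scales Share One Budget).** Let $(P_t)$ be laws indexed by a circle. Suppose that their densities are positive, continuous and piecewise smooth in $t$, with Fisher information $\mathcal I(t)$. Let $t$ be uniform, let $\xi$ be an independent digit, and let $Y\sim P_{t+\ell\xi}$. Put $\iota(\ell)=I(\chi;Y\mid t)$. Then, for every $\ell>0$,

$$\sum_{i\ge0}\frac{\iota(2^i\ell)}{(2^i\ell)^2}\le\frac12\,\mathbb E\,\mathcal I(t).$$

*Proof.* Let $D(\ell)=\mathbb E\,\mathrm{JS}(P_t,P_{t+\ell})$, and write $\xi=(b_1+b_2)/2$. The signs are independent and the law of $t$ is shift-invariant, so

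$$I(\xi;Y\mid t)\le I(b_1;Y\mid t,b_2)+I(b_2;Y\mid t,b_1)=2D(\ell).$$

The chain rule also gives $I(\xi;Y\mid t)=\iota(\ell)+\frac12D(2\ell)$. Hence

$$\frac{\iota(\ell)}{\ell^2}\le2\Big(\frac{D(\ell)}{\ell^2}-\frac{D(2\ell)}{(2\ell)^2}\Big),$$

and the sum telescopes to at most $2D(\ell)/\ell^2$. By (4) and Cauchy–Schwarz, $\mathrm{JS}(P_t,P_{t+\ell})\le\frac\ell4\int_0^\ell\mathcal I(t+v)\,dv$. Thus $D(\ell)\le\ell^2\,\mathbb E\,\mathcal I(t)/4$. ∎

### A.3 Proof of Proposition 5.2

**Privacy.** Condition on the resamples, which are independent of $x$. If Step 2 replaces $x$, the output does not depend on $x$. Otherwise, changing record $i$ moves $T^*_{j,r}$ by at most $N_{j,r,i}$. The vector $(T^*_{j,r}/\sigma_j)_{j,r}$ then has squared sensitivity at most $\sum_j60B_j/\sigma_j^2\le\mu^2$. Step 4 is post-processing.

**Removing Step 2.** We have $\sum_jB_j\le Cn$, so by Lemma A.1, Step 2 replaces $x$ with probability at most $Cn^{-8}$. When it does, each released point moves by at most $n$. This changes $\hat F(f)$ by at most $(2J+1)n$, uniformly over 1-Lipschitz $f$. Omitting Step 2 therefore changes the expected error by $O(1)$. We omit it here and in App. A.5.

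**Bias.** The expectations in (3) telescope to $\mathbb Ef(T^*+\sigma_0Z)$. This is within $w\sigma_0=20wq/\mu$ of $\nu_x(f)$.

**Fluctuation.** Fix $j<J$ and condition on $Y_{j,r}$. By Gaussian concentration, $f(Y_{j,r})-f(Y'_{j,r})$ is sub-Gaussian about its conditional mean, with variance proxy $3\sigma_j^2$. That mean has absolute value at most $\sqrt3w\sigma_j$. By Hoeffding's lemma, the difference has unconditional variance proxy at most $6w^2\sigma_j^2$.

At level $J$, Gaussian concentration and the bounded-differences inequality give $f(Y_{J,r})$ the variance proxy $\sigma_J^2+n/4\le2\sigma_J^2$.

The summands in (3) are independent, and $B_j\ge\pi_j\mu^2\sigma_j^2/120$ with $\pi_j\ge1/(6(J+1))$. So $\hat F(f)$ has variance proxy at most

$$\sum_j\frac{6w^2\sigma_j^2}{B_j}\le\frac{Cw^2(J+1)^2}{\mu^2}.$$

Since $J+1\le C\log n$, the sub-Gaussian maximal inequality completes the proof. ∎

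### A.4 Proof of Proposition 5.3

Suppose first that $n\mu^2$ is at most an absolute constant. Take $T=\sum_ix_i$ on $\{0,1\}^n$ and $f(y)=y$. Compare the zero dataset with one that has $\lfloor1/\mu\rfloor$ ones. By (1) and the two-point bound, the error is at least $1/(8\mu)$, as required.

Now assume that $n\mu^2$ is large. Set

$$m=\lfloor h_1\rfloor,\qquad\Lambda=1000,\qquad\gamma=\frac1{10\mu},\qquad\ell_s=8^{s-1}\max\{\Lambda\sqrt m,\,1/\mu\}.$$

Let $L$ be the largest integer with $\ell_L\le m/\Lambda$. Since $m\ge m\mu\ge(n\mu^2)^{1/6}/2$, we have $L\ge c\log(n\mu^2)$.

**Step 1: the statistic.** A record is $(u,z)\in\{0,1\}\times\{0,1\}^{\mathcal K}$, where $\mathcal K=\{0,\dots,n+2\}$. Put

$$S=\sum_iu_i,\qquad Q_j=\sum_iz_{ij},\qquad y_j=mj+\min(Q_j,m).$$

For a fixed shift $s_0\in[0,\Lambda m)$, write $S+s_0=\Lambda mj+\rho$ with $0\le\rho<\Lambda m$. We call $j$ the *block* of $S$, and define

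$$T=y_j+(y_{j+1}-y_j)\,(\rho/m-\Lambda+1)_+ .$$

As a function of real $S$, this is continuous with slope at most 2. It is 1-Lipschitz in $\|Q\|_\infty$. So $T$ has sensitivity at most 3. On the *plateau* $\rho\le(\Lambda-1)m$, it equals $y_j$.

All our datasets have the same $u_i$, of which $\lfloor n/2\rfloor$ are ones. By averaging, we can choose $s_0$ so that $S^*$ lies on a plateau with probability at least $1-1/\Lambda$.

Let $\mathcal O_j=(mj,m(j+1))$. The event $T^*\in\mathcal O_j$ requires block $j-1$ or $j$. The binomial $S^*$ has point masses at most $C/\sqrt n$, so

$$\max_j\nu_x(\mathcal O_j)\le Cm/\sqrt n. \tag{5}$$

**Step 2: random data.** On the circle $\mathbb R/m\mathbb Z$, define $\varphi(t)=m/4+\operatorname{dist}(t,m\mathbb Z)$. Given $t=(t_j)_{j\in\mathcal K}$, draw independent $z_{ij}\sim\mathrm{Ber}(\theta_j)$ for $i\le m$, where $\theta_j=\varphi(t_j)/m\in[1/4,3/4]$. Set $z_{ij}=0$ for $i>m$.

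Let $P_t$ be the resulting law of the release $Y$. It is a finite mixture whose weights are positive and polynomial in $\theta$. Away from the two corners of $\varphi$, its score for $t_j$ is

$$\pm\frac1m\sum_{i\le m}\frac{\mathbb E[z_{ij}\mid Y]-\theta_j}{\theta_j(1-\theta_j)}.$$

By Jensen's and Pinsker's inequalities, the Fisher information for $t_j$ satisfies

$$\mathcal I_j(t)\le\Big(\frac{16}3\Big)^2\frac1{2m}\sum_{i\le m}I(z_{ij};Y).$$

For fixed $t$, independence and (1) give $\sum_jI(z_{ij};Y)\le I(z_i;Y\mid z_{-i})\le\mu^2/2$. Hence

$$\sum_j\mathcal I_j(t)\le8\mu^2. \tag{6}$$

We now draw $t$ at random. Take independent uniform points $a_j$ on the circle and independent digits $\xi_{j,s}$, $1\le s\le L$, with parities $\chi_{j,s}$. Set $t_j=a_j+\sum_s\ell_s\xi_{j,s}$.

**Step 3: a random query.** Call $j$ *regular* if $a_j$ is at distance at least $2\ell_L$ from both corners of $\varphi$. This fails with probability at most $8/\Lambda$.

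For regular $j$ and each label $\zeta\in\{-1,0,1\}^L$, consider the interval of radius $\ell_1/7$ centered at

$$mj+\varphi\Big(a_j+\sum_s\ell_s\zeta_s\Big).$$

If the largest index at which two labels differ is $s$, their centers are at least $5\ell_s/7$ apart. Their intervals are then at least $3\ell_s/7$ apart.

Let $g_{j,s}$ equal $\ell_s(2\zeta_s^2-1)$ on the interval labeled $\zeta$. Let it vanish outside $\mathcal O_j$, and interpolate linearly on the remaining gaps. For irregular $j$, put $g_{j,s}=0$. Then $|g_{j,s}|\le\ell_s$. For signs $\varepsilon_{j,s}$, define

$$f=\sum_{j,s}\varepsilon_{j,s}\,g_{j,s}.$$

Between two intervals as above, $f$ changes by at most $2\sum_{s'\le s}\ell_{s'}\le16\ell_s/7$. Moreover $|f|\le2\ell_L$, and all the intervals are at least $m/5$ from the ends of $\mathcal O_j$. So $f$ is 6-Lipschitz. It is determined by $(a,\varepsilon)$.

We compare two hypotheses. Under $H_0$, the $\varepsilon_{j,s}$ are independent uniform signs. Under $H_1$, $\varepsilon_{j,s}$ is $\chi_{j,s}$ times an independent sign of mean $\tau_s=\gamma/\ell_s\le1/10$.

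**Step 4: the hypotheses are hard to distinguish.** The law of $(a,Y)$ is the same under both. Under $H_1$, the vector $\varepsilon$ is still uniform and independent of $a$. The KL divergence between the two laws of $(a,\varepsilon,Y)$ is therefore $I(\varepsilon;Y\mid a)$, computed under $H_1$.

We use the strong data processing inequality for the binary symmetric channel (Ahlswede & Gács, 1976). It states that multiplying a sign by an independent sign of mean $\tau$ leaves at most a fraction $\tau^2$ of its mutual information with any other variable. Order the pairs $e=(j,s)$. The chain rule gives

$$I(\varepsilon;Y\mid a)\le\sum_e\tau_s^2\,I(\chi_e;Y\mid a,\varepsilon_{<e})\le\sum_e\tau_s^2\,I(\chi_e;Y\mid a,\xi_{-e}).$$

The second inequality holds because $\chi_e$ is independent of $(a,\xi_{-e},\varepsilon_{<e})$, and $\varepsilon_{<e}$ is generated from $\xi_{-e}$ with independent noise.

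Given $(a,\xi_{-e})$, the parameter $t$ is a known base point shifted by $\ell_s\xi_e$ in coordinate $j$. The base point is uniform on the product of circles. Apply Lemma A.3 to coordinate $j$, average over the other coordinates, and use (6):

$$I(\varepsilon;Y\mid a)\le\frac{\gamma^2}2\sum_j\mathbb E\,\mathcal I_j(t)\le4\gamma^2\mu^2=0.04 .$$

By Pinsker's inequality, the two error probabilities of any test based on $(a,\varepsilon,Y)$ sum to at least $0.85$.

**Step 5: the answers are far apart.** Call a resample *good* if three conditions hold: $S^*$ lies on a plateau, its block $j$ is regular, and $|Q_j^*-\varphi(t_j)|\le\ell_1/7$.

The multiplicities $N_i$ determine $j$ and are independent of $(a,\xi,z)$. Conditioning on them gives

$$\mathbb E\big(Q^*_j-\varphi(t_j)\big)^2\le\mathbb E\Big(\sum_{i\le m}N_i-m\Big)^2+\frac14\sum_{i\le m}\mathbb EN_i^2\le2m.$$

A resample is thus bad with probability at most $1/\Lambda+8/\Lambda+98/\Lambda^2\le0.01$. Let $\beta$ be this probability conditional on $(a,\xi,x)$. By Markov's inequality, $\Pr(\beta>1/4)\le0.04$.

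Condition on $(a,\xi,x)$. Under $H_0$, the mean of $\nu_x(f)$ is 0. Under $H_1$, it is $\nu_x(\bar f)$, where $\bar f=\sum_{j,s}\tau_s\chi_{j,s}g_{j,s}$. We have $|\bar f|\le\gamma L$ everywhere. For a good resample, $T^*$ lies in the interval labeled $(\xi_{j,s})_s$, so $\bar f(T^*)=\gamma L$. Therefore

$$\nu_x(\bar f)\ge(1-2\beta)\gamma L .$$

Under either hypothesis the signs are conditionally independent. By (5), the conditional variance of $\nu_x(f)$ is at most

$$\sum_{j,s}\ell_s^2\,\nu_x(\mathcal O_j)^2\le Cm^3/\sqrt n\le C/\mu^2 .$$

**Step 6: conclusion.** Suppose that an estimator has expected error at most $E$ for every dataset and every 1-Lipschitz query. Given $x$, the release is independent of $f$. So $6\hat F(f/6)$ estimates $\nu_x(f)$ with expected error at most $6E$.

Declare $H_1$ when this estimate is at least $\gamma L/4$. Apply Chebyshev's inequality to $\nu_x(f)$ and Markov's inequality to the estimation error, both at deviation $\gamma L/8$. The two error probabilities sum to at most

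$$0.04+\frac C{L^2}+\frac{96E}{\gamma L}.$$

By Step 4, this is at least $0.85$. Since $L$ is large, $E\ge c\gamma L\ge c\log(2n\mu^2)/\mu$. ∎

### A.5 Proof of Proposition 5.4

For a signed measure of total mass zero, let $\|\cdot\|_*$ be the supremum of its integrals of 1-Lipschitz functions. For a probability measure $\nu$, the norm $\|\nu-\lambda_A\|_*$ is the cost of transporting $\nu+\lambda^-$ to $\lambda^+$. This is at least the partial transport cost that defines $\hat\nu_A$, with equality for $\nu=\hat\nu_A$. The triangle inequality gives

$$W_1(\hat\nu_A,A\nu_x)\le2\|\lambda_A-A\nu_x\|_* .$$

The bias contributes at most $\sqrt k\,\sigma_0$ to this norm. It remains to sum the expected fluctuations of the levels in (3).

At level $j<J$, put $U=A(Y_{j,r}-\mathbb ET^*)$ and $V=A(Y'_{j,r}-\mathbb ET^*)$. At level $J$, use the same $U$ and $V=0$. Each coordinate of $AT^*$ is sub-Gaussian with variance proxy $n/4$. So $\mathbb E|U-V|^2\le C_k\sigma_j^2$ at every level.

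The fluctuation of level $j$ is always at most $2\mathbb E|U-V|\le C_k\sigma_j$. This proves the claim when $J=0$. It also shows that the levels $j<j_k$ contribute at most $C_kh_k$ in total.

If $J\ge1$, then every $\sigma_j\le2\sqrt n$, and Lemma A.2 applies with $R=C_k\sqrt n$. For $j=j_k+i$ with $i\ge0$, we have $\sigma_j\ge2^ih_k$. By (2), $B_j\ge c_k\mu^2\sigma_j^2/(1+i)^2$. Since $n^{k/2}/\mu^2=h_k^{k+2}$, the fluctuation of this level is at most

$$C_k\Big(\frac{n^{k/2}(1+i)^2}{\mu^2\sigma_j}\Big)^{1/(k+1)}\le C_kh_k\big((1+i)^22^{-i}\big)^{1/(k+1)}.$$

These terms sum to at most $C_kh_k$. ∎

### A.6 Proof of Proposition 5.5

Let $H=\min\{\sqrt B/\mu,h_k\}$ and $m=\lfloor\alpha H\rfloor$, where $\alpha\le1$ is small and depends only on $k$. Let $e_1,\dots,e_k$ be the standard basis.

If $m=0$, a constant lower bound suffices. Take $T=e_1\max_ix_i$ on $\{0,1\}^n$, and compare the zero dataset with a neighbor. Consider the average of the first coordinates of $B$ points, each truncated to $[0,1]$. Its expectation changes by at least $1-1/e$ for true replicates, and by at most $1/2$ for the release. One of the two replicate errors is therefore at least $0.06$. From now on, $m\ge1$.

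**The statistic.** Let $\operatorname{clip}(y,b)$ be the projection of $y$ onto $[-b,b]$. Fix a shift $a$, and put $o_j=a+4mj$ for $j\in\mathbb Z^k$. Keep the finitely many $j$ for which $o_j$ is within $2m$ of $[0,n]^k$.

A record is $(u,z)$ with $u\in\{0,e_1,\dots,e_k\}$ and $z_j\in\{-1,0,1\}$. Set

$$S=\sum_iu_i,\qquad b_j(y)=(m-|y-o_j|)_+,\qquad T=S+e_1\sum_j\operatorname{clip}\Big(\sum_iz_{ij},\ b_j(S)\Big).$$

Changing one record moves $S$ by at most $\sqrt2$, and the supports of the $b_j$ are at least $2m$ apart. So at most one clipped term changes, by at most 2. The sensitivity is at most 4.

Fix the $u_i$ so that each of the $k+1$ values occurs at least $\lfloor n/(k+1)\rfloor$ times. In the dataset $x^z$, the first $m$ records carry the vector $z$ and the others carry 0. We take $z$ to be a uniform sign vector.

Let $N\sim\mathrm{Bin}(n,m/n)$ count the draws from the first $m$ records. Its median is $m$, so $\Pr(N\ge m)\ge1/2$. For uniform $a\in[0,4m)^k$ and fixed $y\in[0,n]^k$, the mean of $\sum_jb_j(y)$ is $c_km$. We can therefore fix $a$ so that

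$$\mathbb E\min\Big\{N,\sum_jb_j(S^*)\Big\}\ge\kappa m, \tag{7}$$

where $\kappa>0$ depends only on $k$.

**A test function.** Define

$$g_j(y)=\operatorname{clip}\big((y-o_j)_1,\ (2m-|y-o_j|)_+\big).$$

These functions are 1-Lipschitz, are bounded by $m$, and vanish outside disjoint open balls. Hence $\sum_j|g_j(y)-g_j(y')|\le|y-y'|$.

The replicate $T^*$ lies in the ball of $g_j$ exactly when $S^*$ does. The multinomial $S^*$ has point masses at most $C_kn^{-k/2}$. So this event has probability $p_j\le C_k(m/\sqrt n)^k$.

Put $\eta=1/B+\max_jp_j$ and $\lambda=2m\eta/\kappa$. For $\mathbf y=(y_1,\dots,y_B)$, define

$$\bar g_j(\mathbf y)=\frac1B\sum_rg_j(y_r),\qquad G_z(\mathbf y)=\sum_jz_j\operatorname{clip}(\bar g_j(\mathbf y),\lambda).$$

Then

$$|G_z(\mathbf y)-G_z(\mathbf y')|\le\frac1B\sum_r|y_r-y_r'|. \tag{8}$$

**True replicates score high.** If $S^*$ is within $m$ of $o_j$, then so is $T^*$, and

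$$g_j(T^*)=(S^*-o_j)_1+z_j\min\{N,b_j(S^*)\}.$$

If there is no such $j$, then $T^*=S^*$ does not depend on $z$. Averaging over $z$ and using (7) gives $\mathbb E\sum_jz_jg_j(T^*)\ge\kappa m$.

For i.i.d. replicates, $\sum_j\mathbb E\bar g_j^2\le m^2\sum_j(p_j/B+p_j^2)\le m^2\eta$. Since $|y-\operatorname{clip}(y,\lambda)|\le y^2/\lambda$, we obtain

$$\mathbb EG_z(T_1^*,\dots,T_B^*)\ge\kappa m/2 .$$

**Private outputs score low.** By (1), the joint law of $(z,\mathcal M(x^z))$ has KL divergence at most $m^2\mu^2/2$ from that of $(z,\mathcal M(x^0))$. Under the latter law, $z$ is independent of the output. There $G_z$ is centered and sub-Gaussian with variance proxy $\lambda m$, because $\sum_j\operatorname{clip}(\bar g_j,\lambda)^2\le\lambda m$.

The Donsker–Varadhan inequality gives

$$\mathbb EG_z(\mathcal M(x^z))\le m\mu\sqrt{\lambda m}=m\sqrt{2m^2\mu^2\eta/\kappa}.$$

By the choice of $m$, we have $m^2\mu^2\eta\le\alpha^2+C_k\alpha^{k+2}$. For small $\alpha$, the right side is at most $\kappa m/4$. By (8), some $x^z$ has replicate error at least $\kappa m/4\ge c_kH$.

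**Distributions.** Given a private estimate $\hat\nu$, draw $B$ independent points from it. Conditionally on $\hat\nu$, couple each point optimally and independently with a draw from $\nu_x$. The replicate error is then at most $\mathbb EW_1(\hat\nu,\nu_x)$. Taking $B=n$ makes $H=h_k$, which proves the second claim. ∎

### A.7 Proof of Corollary 5.6

The lower bound is Prop. 5.5. Sampling from the estimate in Prop. 5.4, with $A$ the identity, gives replicate error at most $C_kh_k$ for every $B$.

If $\sqrt B/\mu<h_k$, then $B\le n$. Put $B'=\max(B,q^2)\le CB$. Draw $B'$ resamples and apply the check in Step 2 of Algorithm 1. Add Gaussian noise of standard deviation $\sqrt{60B'}/\mu$ to each replicate, and keep the first $B$. This is $\mu$-GDP by the argument in App. A.3. By Lemma A.1, its replicate error is at most

$$\sqrt{60kB'}/\mu+7B'n^{-8}\le C_k\sqrt B/\mu. \qquad ∎$$
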